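# A short convergence proof for a trust region method for nonsmooth minimization with linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short direct proof of the global convergence theorem of Martínez and Moretti for trust region minimization of a nonsmooth function on a polyhedron. The theorem says that, under assumptions of Qi–Sun type and with bounded regularization parameters $M_k$, every limit point of the iterates is critical. The proof examines one trial step per iteration, selected by comparing its radius with the square root of the decrease achieved at that iteration. It needs no estimate of the accepted radii. Under the same assumptions on the problem, the argument also shows that a bounded infinite sequence of iterates has at least one critical limit point if $\sum 1/(1+M_k)=\infty$.

**Key words.** Trust regions, nonsmooth optimization, linear constraints, global convergence.

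## 1 Introduction

We consider the problem

$$
\text{Minimize } f(x)\quad\text{subject to } x\in\Omega, \tag{1}
$$

where $\Omega\subset\mathbb R^n$ is a polyhedron and $f:\Omega\to\mathbb R$ need not be differentiable.

Martínez and Moretti [5] proposed a trust region method for (1) in which the linear term of the usual model is replaced by an iteration function $\phi(x,s)$, as Qi and Sun [8] had done without constraints. Two other features come from the smooth algorithms of Friedlander, Martínez and Santos [4] and Martínez and Santos [6]. Trial steps are compared with the solution of a regularized "easy problem", and each iteration starts with a radius not smaller than a fixed positive number. The main result of [5], its Theorem 3.2, states that all limit points are critical, under Assumptions A1–A5 below and a bound on the regularization parameters.

The proof in [5], the only one we know under these assumptions, is by contradiction. It first shows that criticality does not depend on the parameters in its definition. Near a noncritical limit point, it then bounds the optimal value of the easy problem in two ranges of the radius, and deduces that the accepted radii tend to zero. Finally, it returns to the preceding radii and shows that they could not have been rejected. The other customary approach to trust region convergence combines a Cauchy decrease estimate with a lower bound on the radii away from critical points. See [2], [1] for convex composite functions, and [9] for a recent general treatment of the smooth case.

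Both approaches have to find out how small the accepted radius can be. We avoid this question by choosing the scale after the iteration has ended. Put

$$
t_k=\sqrt{f(x_k)-f(x_{k+1})}
$$

and consider the last trial of iteration $k$ whose radius is at least $t_k$. Its predicted decrease is $o(t_k)$. If the trial was accepted, this is because the actual decrease is only $t_k^2$. If it was rejected, this is because the step, being shorter than $10t_k$, has model error $o(t_k)$. Comparison with the step $t_kd$, for a fixed feasible direction $d$, then gives $\phi(x_*,d)\ge0$ at the limit point $x_*$.

The contribution is this choice of trial. The statement of Lemma 3.1, the comparison with a scaled feasible direction and the use of A3 on a rejected step are all in [5]. Balancing two errors by a square root is also a familiar device, for instance in applications of Ekeland's principle [3]. No result from these works is assumed below.

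Section 2 describes the algorithm and checks that it is well defined. Section 3 contains the proof of the convergence theorem. Section 4 applies the same proof to a question on unbounded parameters raised in [5], and Section 5 has some closing comments.

## 2 Main model algorithm

Write $\Omega=\{x\in\mathbb R^n\mid \ell_i(x)\ge0,\ i=1,\dots,p\}$, where the functions $\ell_i$ are affine, and let $\|\cdot\|$ be any norm on $\mathbb R^n$. The definitions, the assumptions and the algorithm are those of [5]. The function $\phi:\Omega\times\mathbb R^n\to\mathbb R$ satisfies the following conditions.

**A1.** For each $x\in\Omega$, the function $\phi(x,\cdot)$ is lower semicontinuous and vanishes at $0$.

**A2.** $\phi(x,ts)\le t\phi(x,s)$ whenever $x,\,x+s\in\Omega$ and $t\in[0,1]$.

For $x\in\Omega$, $\Delta>0$ and $M\ge0$, let

$$
m(x,\Delta,M)=\min\Big\{\phi(x,s)+\frac M2\|s\|_2^2\ \Big|\ x+s\in\Omega,\ \|s\|\le\Delta\Big\}.
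$$

By A1, the minimum is attained and is nonpositive. The point $x$ is *critical* if $m(x,\Delta,M)\ge0$ for some $\Delta>0$ and $M\ge0$.

Fix $\Delta_{\min}>0$ and $x_0\in\Omega$. Iteration $k$ starts from $x_k\in\Omega$ and proceeds as follows.

**Algorithm 2.1.** Select a radius $\Delta\ge\Delta_{\min}$, a symmetric matrix $B_k$ and a number $M_k\ge\|B_k\|_2$. Set

$$
Q_k(s)=\phi(x_k,s)+\frac{M_k}{2}\|s\|_2^2,\qquad
\Phi_k(s)=\phi(x_k,s)+\frac12 s^TB_ks .
$$

**Step 1. Easy problem.** Find a solution $s^Q$ of

$$
\text{Minimize } Q_k(s)\quad\text{subject to } x_k+s\in\Omega,\ \|s\|\le\Delta. \tag{2}
$$

Stop if $Q_k(s^Q)=0$.

**Step 2. Trial step.** Find $s^c$ satisfying the constraints of (2) and

$$
\Phi_k(s^c)\le0.1\,Q_k(s^Q). \tag{3}
$$

**Step 3. Acceptance test.** If

$$
f(x_k+s^c)-f(x_k)\le0.1\,\Phi_k(s^c), \tag{4}
$$

set $x_{k+1}=x_k+s^c$ and end the iteration. Otherwise, replace $\Delta$ by a number in $[0.1\Delta,0.9\Delta]$ and go to Step 1.

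**Remarks.** We call one pass through Steps 1–3 a *trial*. If the algorithm stops, $x_k$ is critical by definition. Otherwise $Q_k(s^Q)<0$, so an accepted trial gives $f(x_{k+1})<f(x_k)$.

In [5], the coefficient of $\|s\|_2^2$ in the easy problem appears both as $M_k/2$ and as $M_k$. The second version is covered by ours on replacing $M_k$ with $2M_k$.

For completeness we check that each iteration is finite, as in [5, Theorem 2.2]. This check is not used in Section 3. It requires one more assumption.

**A3'.** If $x,\,x+s_j\in\Omega$ and $s_j\to0$, then $f(x+s_j)-f(x)\le\phi(x,s_j)+o(\|s_j\|)$.

**Theorem 2.2.** *Under A1, A2 and A3', each iteration of Algorithm 2.1 has finitely many trials.*

**Proof.** Suppose that iteration $k$ rejects infinitely many trials, so that $\Delta\to0$. Let $d$ be the vector $s^Q$ of the first trial. Then $\phi(x_k,d)<0$. Put $t=\Delta/\|d\|$. The failure of (4), together with A3', gives $0.1\,\Phi_k(s^c)<\Phi_k(s^c)+o(t)$. Hence, by (3) and A2,

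$$
-o(t)\le10\,\Phi_k(s^c)\le Q_k(td)\le t\phi(x_k,d)+o(t)
$$

as $t\to0$, which contradicts $\phi(x_k,d)<0$. **QED**

## 3 Global convergence

The remaining assumptions of [5] are the following. The first of them includes A3'.

**A3.** If $x_j,\,x_j+s_j\in\Omega$, the sequence $\{x_j\}$ converges and $s_j\to0$, then

$$
f(x_j+s_j)-f(x_j)\le\phi(x_j,s_j)+o(\|s_j\|).
$$

**A4.** For some $\bar\Delta>0$, the function $\phi(\cdot,s)$ is upper semicontinuous whenever $\|s\|\le\bar\Delta$.

**A5.** On $\Omega$, the function $f$ is bounded below or lower semicontinuous.

**Lemma 3.1.** *If $x_*,\,x_*+s\in\Omega$, then $x+s/2\in\Omega$ for every $x\in\Omega$ close enough to $x_*$.*

**Proof.** For $x\in\Omega$ near $x_*$ we have $\ell_i(x)\ge\frac12\ell_i(x_*)$ for all $i$, by feasibility if $\ell_i(x_*)=0$ and by continuity otherwise. Hence $\ell_i(x+s/2)=\ell_i(x)-\frac12\ell_i(x_*)+\frac12\ell_i(x_*+s)\ge0$. **QED**

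**Theorem 3.2** (Martínez and Moretti). *Suppose that A1–A5 hold, that Algorithm 2.1 generates an infinite sequence $\{x_k\}$, and that $\{M_k\}$ is bounded. Then every limit point $x_*$ of $\{x_k\}$ is critical.*

**Proof.** Let $x_k\to x_*\in\Omega$ along an infinite index set $K$. All limits below are taken along $K$. The values $f(x_k)$ decrease strictly and, by A5, are bounded below (by $f(x_*)$, if $f$ is lower semicontinuous). So the positive numbers $t_k=\sqrt{f(x_k)-f(x_{k+1})}$ satisfy

$$
t_k\to0,\qquad M_kt_k\to0,\qquad f(x_k)-f(x_{k+1})=o(t_k). \tag{5}
$$

For large $k$ we have $t_k\le\Delta_{\min}$, so iteration $k$ has a *last trial whose radius is at least $t_k$*. Let $u_k$ be the step $s^c$ of this trial. We claim that

$$
\Phi_k(u_k)\ge-o(t_k). \tag{6}
$$

Along the indices for which the trial is accepted, $0.1\,\Phi_k(u_k)\ge f(x_{k+1})-f(x_k)$ by (4), and (6) follows from (5). Along those for which it is rejected, the next radius is smaller than $t_k$. So $\|u_k\|<10t_k$, and $u_k^TB_ku_k=O(M_kt_k^2)=o(t_k)$. The failure of (4), together with A3, now gives

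$$
0.1\,\Phi_k(u_k)<f(x_k+u_k)-f(x_k)\le\Phi_k(u_k)+o(t_k),
$$

and (6) follows again.

Let $r=\min\{1,\bar\Delta\}$. Take any $s$ with $x_*+s\in\Omega$ and $\|s\|\le r$, and put $d=s/2$. For large $k\in K$ we have $t_k\le1$ and, by Lemma 3.1, $x_k+d\in\Omega$. Thus $t_kd$ is feasible for (2) in the chosen trial. By (6), (3), A2 and (5),

$$
-o(t_k)\le10\,\Phi_k(u_k)\le Q_k(t_kd)\le t_k\,\phi(x_k,d)+o(t_k).
$$

Dividing by $t_k$, and then using A4 and A2, we obtain

$$
0\le\limsup_{k\in K}\phi(x_k,d)\le\phi(x_*,d)\le\tfrac12\,\phi(x_*,s).
$$

Hence $m(x_*,r,0)\ge0$, and $x_*$ is critical. **QED**

**Remark.** The formula for $t_k$, Assumption A5 and the bound on $M_k$ were used only to obtain (5). Under A1–A4, therefore, the limit of a convergent subsequence is critical whenever some positive numbers $t_k$ satisfy (5) along that subsequence.

## 4 Unbounded regularization parameters

In their final section, Martínez and Moretti ask whether their method still has a critical limit point when $M_k$ is allowed a limited growth. For methods that restrict the increase of the radius, results of this kind go back to Powell [7], Yuan [11] and Toint [10]; see also [8], [9]. The series condition below is modeled on that literature. For Algorithm 2.1 it is enough to change $t_k$, and $\{M_k\}$ need not be monotone.

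**Theorem 4.1.** *Suppose that A1–A5 hold, that Algorithm 2.1 generates a bounded infinite sequence $\{x_k\}$, and that*

$$
\sum_{k=0}^\infty\frac1{1+M_k}=\infty. \tag{7}
$$

*Then at least one limit point of $\{x_k\}$ is critical.*

**Proof.** Since a limit point exists, $\{f(x_k)\}$ is bounded below as before. So the positive numbers $\delta_k=f(x_k)-f(x_{k+1})$ have a finite sum, and (7) forces $\liminf\,(1+M_k)\delta_k=0$. Choose a subsequence along which $(1+M_k)\delta_k\to0$ and $x_k$ converges. Along it, $t_k=\sqrt{\delta_k/(1+M_k)}$ satisfies

$$
(1+M_k)\,t_k=\frac{\delta_k}{t_k}=\sqrt{(1+M_k)\delta_k}\to0 .
$$

This gives (5), so the remark after Theorem 3.2 applies. **QED**

**Remark.** Condition (7) cannot be weakened. Let $\{M_k\}$ be any nonnegative sequence that violates it. Then the numbers $a_k=1/\max\{1,M_k\}$ have a finite sum $L$. Take $\Omega=[0,L+1]$, $f(x)=-x$ and $\phi(x,s)=-s$, which satisfy A1–A5. Run the algorithm from $x_0=0$ with $B_k=0$, $s^c=s^Q$ and initial radius $\Delta_{\min}=1$. At iteration $k$ the first trial gives $s^Q=a_k$ and is accepted. Thus $x_k\to L$, which is not a critical point.

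## 5 Final remarks

Theorem 3.2 has the same hypotheses and conclusion as the theorem of [5]. In particular, it does not assume bounded iterates, an upper bound on the radii, continuity of $f$, or convexity of $\phi(x,\cdot)$.

Three components of the original argument are no longer needed:

(a) the independence of criticality from $\Delta$ and $M$ [5, Lemma 2.1], since the definition is verified directly;

(b) the estimates of $m(x_k,\Delta,M_k)$, uniform in $k$, for small and for large $\Delta$ [5, (27)–(28)], since the model is tested only at $t_kd$, where the quadratic term is negligible;

(c) the proof that the accepted radii tend to zero and the passage to their predecessors [5, (29)–(31)], since a single trial is examined, whatever its outcome.

Apart from closedness and convexity, the geometry of $\Omega$ enters only through Lemma 3.1. The proofs of Theorems 3.2 and 4.1 are therefore valid for every closed convex set that satisfies the conclusion of that lemma.
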